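# The Cost of Model Updates in Online Conformal Prediction with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns a model's scores into label sets with a prescribed coverage rate. Ge, Bastani and Bastani showed that a fixed model can be calibrated online with regret $O(\sqrt{T\log T})$ and without undercovering, even if a label is revealed only when it is covered. We determine how far this guarantee extends when the model is updated during deployment. The data remain i.i.d., and the learner may rescore all past examples, but it may keep only $k$ old models. We prove that the minimax regret is
$$\Theta\left(\sqrt T\log T+\left(\frac{T^3\log^2T}{k+1}\right)^{1/5}\right).$$
Thus, arbitrary updates can be handled at the cost of a factor $\sqrt{\log T}$, but only by keeping roughly $\sqrt T$ old models. If none are kept, the optimal exponent is $3/5$, even with two labels and even if undercoverage is allowed. Under full feedback, the fixed-model bound holds with no old models at all.

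## 1 Introduction

A prediction set tells a user which labels a model considers plausible. Conformal prediction (Vovk et al., 2005) builds such sets by thresholding a scoring function, with the threshold calibrated so that
$$\mathbb P[y^*\in C(x)]\ge\alpha .$$
Ge et al. (2025) study calibration under *semi-bandit feedback*. In document retrieval, for example, a user can point to the right document only if it was retrieved. With probability $1-2/T$, their algorithm SPS undercovers on none of its $T$ steps, and its regret is $O(\sqrt{T\log T})$. The hidden labels do no harm because their scores are known to lie below the target quantile.

This reasoning needs the scoring function to stay fixed. Suppose instead that the retriever comes from a vendor who releases new versions and retires old ones. Under full feedback, we would simply rescore the calibration data. Under semi-bandit feedback, a label missed by an old version may have a high score under the new one.

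A simple remedy is to restart SPS after each update, which gives regret $O(\sqrt{MT\log T})$ for $M$ versions. To do better, we must correct the selection bias in the collected labels. The usual correction asks whether each old model would have covered each new example, and a retired model cannot answer. We show that this obstacle is information-theoretic, and we compute its cost.

**Contributions.** We prove matching upper and lower bounds, including logarithmic factors, for a learner that may *archive* $k$ old models. The extreme cases compare as follows.

| Model | Feedback | Archive | Regret without undercoverage |
|---|---|---|---|
| fixed | semi-bandit | none | $O(\sqrt{T\log T})$ (Ge et al.) |
| updated | full | none | $O(\sqrt{T\log T})$ (by rescoring) |
| updated | semi-bandit | unlimited | $\Theta(\sqrt T\log T)$ |
| updated | semi-bandit | none | $\Theta(T^{3/5}\log^{2/5}T)$ |

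An archive of order $\sqrt T/\log^3T$ is necessary and sufficient to reach the third row. With no archive, restarting SPS is optimal up to $M\asymp(T/\log T)^{1/5}$ versions. Beyond that point, further updates do not change the order of the regret, even if the model changes on every step.

**Related work.** Adaptive conformal inference (Gibbs & Candès, 2021; Angelopoulos et al., 2024) accommodates changing scores, and Yang et al. (2026) treat adversarial data with semi-bandit feedback. For arbitrary score sequences, these methods control coverage averaged over time, which allows large errors on individual steps. Liang et al. (2026) study the regret used here, and obtain nearly minimax bounds under distribution drift with time-varying scores. They observe every label, so the selection bias behind our lower bounds is absent.

Pooling data from several collection policies is studied in multiple importance sampling (Veach & Guibas, 1995) and off-policy evaluation (Strehl et al., 2010; Agarwal et al., 2017; Kallus et al., 2021). Elvira et al. (2015) trade variance against the number of evaluations of the sampling distributions. We know of no earlier regret bound in terms of the number of retained models.

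Our algorithm borrows three ideas: partition-of-unity weights (Veach & Guibas, 1995), layers that restore independence (Auer, 2002), and logarithmically smoothed confidence bounds (Catoni, 2012; Sakhi et al., 2024). Its new ingredient is a choice of weights computable from a small archive. Our lower bounds apply standard testing inequalities (Tsybakov, 2009) to new instances. An unavoidable factor $\sqrt{\log T}$ also occurs in linear bandits (Li et al., 2019).

## 2 Problem Formulation

Fix a horizon $T\ge2$ and a coverage rate $\alpha\in(0,1)$, and let $q=1-\alpha$. An *instance* consists of a distribution $D$ on $\mathcal X\times\mathcal Y$ and scoring functions $f_1,\dots,f_T:\mathcal X\times\mathcal Y\to\mathbb R$, which we call models. The models are fixed in advance, as when they are trained on other data. They are unknown to the learner and need not be related to one another. The examples $z_t=(x_t,y_t^*)$ are i.i.d. from $D$.

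The learner has an archive $\mathcal K_t$, with $\mathcal K_1=\varnothing$. On step $t$:

1. It sees $f_r(x_s,y)$ for all $s\le t$, all $y\in\mathcal Y$, and all $r\in\mathcal K_t\cup\{t\}$.
2. It chooses $\tau_t$ and outputs $C_t=\{y: f_t(x_t,y)>\tau_t\}$. It is told $y_t^*$ if $y_t^*\in C_t$, and otherwise only that it missed.
3. It chooses $\mathcal K_{t+1}\subseteq\mathcal K_t\cup\{t\}$ with $|\mathcal K_{t+1}|\le k$.

The learner may randomize, and it remembers everything it has seen. Like SPS, it sees inputs only through their scores. Appendix A shows that access to raw inputs and additional model queries does not improve the rates.

Let $G_t$ be the CDF of $f_t(z)$ for $z\sim D$, and let $\tau_t^*=\sup\{\tau:G_t(\tau)\le q\}$. We keep the assumption of Ge et al. that the target rate is attainable.

**Assumption 2.1.** $G_t(\tau_t^*)=q$ for all $t$.

A learner is *$\delta$-safe* if, on every instance, $\tau_t\le\tau_t^*$ for all $t$ with probability at least $1-\delta$. We call $|G_t(\tau_t)-q|$ the *gap* on step $t$, and define
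$$R_T=\sum_{t=1}^T\mathbb E\,|G_t(\tau_t)-q| .$$
Ge et al. allow any loss $\psi(G_t(\tau))$ with $\psi$ being $K$-Lipschitz. The regret for such a loss is at most $KR_T$, with equality for $\psi(p)=K|p-q|$.

## 3 Algorithm

Let $L=4\log T$, and set
$$c=\Big\lceil \frac{T}{k+1}\Big\rceil,\qquad b=12c,\qquad n=\lceil(cT^2L^2)^{1/5}\rceil,\qquad m=\lceil\sqrt{cn}\rceil .$$

**Layers.** There are $J=\lceil\log_2T\rceil+1$ layers, with probabilities $\pi_j=2^{-j}$ for $j<J$ and $\pi_J=2^{1-J}$. We begin by playing $\tau=-\infty$ to collect a separate *pilot sample* of $n_j=\lceil n2^{-j/2}\rceil$ examples for each layer $j\ge2$.

All later steps are called *regular*. On a regular step, we compute thresholds
$$-\infty=\tau_{t,J}\le\dots\le\tau_{t,1},$$
where the examples of layer $j$ are used to improve $\tau_{t,j}$ to $\tau_{t,j-1}$. We then draw $j_t\sim\pi$ independently, play $\tau_{t,j_t}$, and assign the step to layer $j_t$. Write $A_{t,j}=\{z:f_t(z)>\tau_{t,j}\}$.

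**Archive.** Divide the regular steps of each layer into consecutive blocks of length $b$. In every block but the first, we archive the model at an independent, uniformly random position, if that position is reached. Each archived model can be charged to the full block preceding its own. Hence at most $T/b<k+1$ models are archived.

**Weights.** Fix a regular step $t$ and a layer $j\ge2$, and let $S$ be the set of earlier regular steps in layer $j$. Define
$$N(z)=|\{s\in S:z\in A_{s,j}\}|,\qquad I(z)=|\{s\in S:z\in A_{s,j},\ s\text{ archived}\}| .$$
A natural weight for an observed example $z_s$ is $1/N(z_s)$. We cannot compute it, because most models preceding step $s$ were gone when $z_s$ arrived. We can compute $I(z_s)$, and by updating a counter on each step we also know $N_s(z_s)$, where
$$N_s(z)=|\{r\in S:r\ge s,\ z\in A_{r,j}\}| .$$
For a pilot example, the same counter gives $N(z)$ itself.

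We therefore use only the last $W(z)$ opportunities to observe $z$, where
$$W(z)=w(I(z)),\qquad w(i)=(i+1)\min\{m(i+1),c\}.$$
Intuitively, a point covered by many archived models has probably had many opportunities, so it gets a long window. The pilot sample compensates when the window is not full. The weights of a regular step $s$ and of a pilot example are, respectively,
$$\omega_s(z)=\frac{\mathbf 1\{z\in A_{s,j},\ N_s(z)\le W(z)\}}{W(z)},\qquad \omega_0(z)=\frac1{n_j}\Big(1-\frac{N(z)}{W(z)}\Big)_+ .$$
Missed examples have weight zero, so their labels are not needed.

**Thresholds.** For $B\subseteq\mathcal X\times\mathcal Y$ and each earlier example $e$ of layer $j$ (pilot or regular), let $\xi_e(B)$ be its weight times $\mathbf 1\{z_e\in B\}$. Define
$$\underline D_{t,j}(B)=\max_{\lambda\in\{1,\dots,T\}}\frac1\lambda\Big(\sum_e\log\big(1+\lambda\xi_e(B)\big)-L\Big),$$
which is monotone in $B$. With $\sup\varnothing=-\infty$, set
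$$\tau_{t,j-1}=\max\Big\{\tau_{t,j},\ \sup\{\tau:\underline D_{t,j}(\{f_t>\tau\})>\alpha\}\Big\}.\tag{1}$$

> **Algorithm 1.** Collect the pilot samples. Then, on each step $t$:
> 1. Compute $\tau_{t,J-1},\dots,\tau_{t,1}$ by (1).
> 2. Draw $j_t\sim\pi$, play $\tau_{t,j_t}$, and store $z_t$ in layer $j_t$ if it is revealed.
> 3. Increment the counter of each stored example of that layer lying in $A_{t,j_t}$.
> 4. Archive $f_t$ if $t$ is the selected position of its block.

**Theorem 3.1.** *Algorithm 1 archives at most $k$ models, is $(1/T)$-safe, and satisfies, for an absolute constant $C$,*
$$R_T\le C\left(\sqrt T\log T+\Big(\frac{T^3\log^2T}{k+1}\Big)^{1/5}\right).$$

## 4 Proof of Theorem 3.1

Let $\mathcal F_j$ be generated by all of the algorithm's random draws and by the examples of layers $j+1,\dots,J$. By downward induction in (1), every $\tau_{t,j}$ is $\mathcal F_j$-measurable and does not depend on the archive positions of layers $1,\dots,j$. Given $\mathcal F_j$, the weight functions of layer $j$ are fixed, and its examples are i.i.d. from $D$. Define
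$$V_{t,j}=\int_{A_{t,j}}\Big(\frac1{W(z)}+\frac{\mathbf 1\{N(z)<W(z)\}}{n_j}\Big)\,dD(z)\le2 .$$
This quantity is used only in the analysis. We first check that the weights remove the selection bias.

**Lemma 4.1.** *For every $\mathcal F_j$-measurable choice of $B$, we have $\sum_e\mathbb E[\xi_e(B)\mid\mathcal F_j]=D(B)$. If $B\subseteq A_{t,j}$, then also $\sum_e\mathbb E[\xi_e(B)^2\mid\mathcal F_j]\le V_{t,j}$.*

*Proof.* Fix $z$. Exactly $\min\{N(z),W(z)\}$ of the weights $\omega_s(z)$, $s\in S$, equal $1/W(z)$, and the rest vanish. Therefore
$$\sum_{s\in S}\omega_s+n_j\omega_0=1,\qquad \sum_{s\in S}\omega_s^2+n_j\omega_0^2\le\frac1W+\frac{\mathbf 1\{N<W\}}{n_j}.$$
Integrate both relations over $B$. ∎

Next, we show that the thresholds are safe and accurate. Let $\epsilon_{t,j}=4\sqrt{LV_{t,j}}+2L/T$.

**Lemma 4.2.** *With probability at least $1-1/T$, for all regular $t$ and all $j\ge2$,*
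$$\tau_{t,j-1}\le\tau_t^*\qquad\text{and}\qquad G_t(\tau_{t,j-1})\ge q-\epsilon_{t,j}.$$

*Proof.* Fix $t,j$ and condition on $\mathcal F_j$. Independence and Lemma 4.1 give $\mathbb E\prod_e(1+\lambda\xi_e(B))\le e^{\lambda D(B)}$. By Markov's inequality and a union bound over $\lambda$,
$$\mathbb P[\underline D_{t,j}(B)>D(B)]\le Te^{-L}.\tag{2}$$
For $B\subseteq A_{t,j}$, the inequality $(1+u)^{-1}\le1-u+u^2$ for $u\ge0$ gives
$$\mathbb E\prod_e(1+\lambda\xi_e(B))^{-1}\le e^{-\lambda D(B)+\lambda^2V_{t,j}}.$$
Take $\lambda=\min\{T,\lceil\sqrt{L/V_{t,j}}\rceil\}$, with $\lambda=T$ if $V_{t,j}=0$. Since $V_{t,j}\le2\le L$, we have $\lambda V_{t,j}+2L/\lambda\le\epsilon_{t,j}$. Markov's inequality yields
$$\mathbb P[\underline D_{t,j}(B)\le D(B)-\epsilon_{t,j}]\le e^{-L}.\tag{3}$$

Apply (2) to $B=\{f_t>\tau_t^*\}$, which has mass $\alpha$. Outside the event in (2), monotonicity shows that the supremum in (1) is at most $\tau_t^*$. The first claim then follows by downward induction on $j$.

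The second claim is immediate if $G_t(\tau_{t,j})\ge q-\epsilon_{t,j}$. Otherwise, let $\tau'=\min\{\tau:G_t(\tau)\ge q-\epsilon_{t,j}\}>\tau_{t,j}$. The set $B=\{f_t\ge\tau'\}$ lies in $A_{t,j}$ and has mass at least $\alpha+\epsilon_{t,j}$. Outside the event in (3), we get $\underline D_{t,j}(\{f_t>\tau\})>\alpha$ for every $\tau<\tau'$. Hence $\tau_{t,j-1}\ge\tau'$.

The total failure probability is at most $T(J-1)(T+1)T^{-4}\le1/T$. ∎

A single $V_{t,j}$ can be large, since a new model may cover points that no earlier model covered. The main lemma shows that this cannot happen often.

**Lemma 4.3.** *Summing over regular steps,*
$$\pi_j\sum_t\mathbb E V_{t,j}\le\Lambda_j:=\frac{120c}{m}+24\log(eT)+\frac{12m}{n_j}.$$

*Proof.* Since $V_{t,j}$ is determined before $j_t$ is drawn, the left side equals $\mathbb E\sum_{t:j_t=j}V_{t,j}$. Condition on everything except the archive positions of layer $j$, which fixes the sets $A_{t,j}$. It suffices to bound the expected contribution of each point $z$ by $\Lambda_j$, and then integrate.

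Let $t_0<t_1<\cdots$ be the regular steps of layer $j$ with $z\in A_{t,j}$. On step $t_r$, we have $N(z)=r$, and $I(z)$ equals the number $I_r$ of archived steps among $t_0,\dots,t_{r-1}$. The variable $I_r$ is a sum of independent Bernoulli variables, one per block. Its mean $\mu_r$ lies in $[(r-b)/b,\ r/b]$. The contribution of $z$ is
$$\sum_r\frac1{w(I_r)}+\frac1{n_j}\sum_r\mathbf 1\{r<w(I_r)\}.\tag{4}$$

For the first sum, integrate $\mathbb E u^{I_r}\le e^{-\mu_r(1-u)}$ over $[0,1]$, against $du$ and against $(1-u)\,du$. This gives
$$\mathbb E\frac1{I_r+1}\le\frac1{\mu_r},\qquad \mathbb E\frac1{(I_r+1)^2}\le\mathbb E\frac2{(I_r+1)(I_r+2)}\le\frac2{\mu_r^2}.$$
Also $1/w(i)\le1/(m(i+1)^2)+1/(c(i+1))$, and $\mu_r\ge r/(2b)$ for $r\ge2b$. So the first sum has expectation at most
$$2b\Big(\frac1m+\frac1c\Big)+\sum_{2b\le r\le T}\Big(\frac{8b^2}{mr^2}+\frac{2b}{cr}\Big)\le\frac{120c}m+24\log(eT).$$

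For the second sum, group the terms by the value $i=I_r$. At most $w(i)\le m(i+1)^2$ indices satisfy $I_r=i$ and $r<w(i)$. There are none unless at least $i$ of the first $w(i)$ steps $t_0,t_1,\dots$ are archived. For $i\ge1$, the number archived among these steps is a sum of independent Bernoulli variables with mean at most $w(i)/b\le i/6$. It reaches $i$ with probability at most $(i/6)^i/i!\le(e/6)^i\le2^{-i}$. Thus the second sum in (4) has expectation at most
$$m\sum_{i\ge0}(i+1)^22^{-i}=12m .\qquad∎$$

*Proof of Theorem 3.1.* The archive bound was shown in Section 3, and safety follows from Lemma 4.2.

The pilot steps contribute at most $\sum_jn_j\le2n+J$ to the regret. This also covers the case where they exhaust the horizon. Layer $J$ contributes at most $T\pi_J\le1$, and the failure event of Lemma 4.2 contributes at most $1$.

Outside that event, a step in layer $j-1$ has gap at most $\epsilon_{t,j}$, which is independent of $j_t$. By Cauchy–Schwarz, Lemma 4.3 and $\pi_{j-1}\le2\pi_j$, this layer contributes at most
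$$\pi_{j-1}\sum_t\mathbb E\epsilon_{t,j}\le2L\pi_{j-1}+8\sqrt{LT\pi_j\Lambda_j}.$$
Our choices of $m$ and $n_j$ give $\pi_j\Lambda_j=O\big(2^{-j/2}(\sqrt{c/n}+\log T)\big)$. Summing the geometric series,
$$R_T=O\big(n+\sqrt{LT}\,(c/n)^{1/4}+\sqrt T\log T\big).$$
The middle term is at most $n$ because $n^5\ge cT^2L^2$. Substituting the value of $n$ and using $c\le1+T/(k+1)$ proves the claim. ∎

## 5 Lower Bounds

### 5.1 Setup

**Instances.** Let $\mathcal Y=\{0,1\}$. An input is a pair $x=(v,u)$, where $v$ is a *type* from a finite set and $u$ is uniform on $(0,1)$, independent of $(v,y^*)$. One *base* type has probability $1-q/2$ and always has label $1$.

Time is divided into $M\le T$ epochs of length $h=\lfloor T/M\rfloor$, so $Mh\ge T/2$. Epoch $i$ uses version $i$ of the model, and leftover steps use version $M$. Each version has a set of *active* types, which includes the base type. Its scores are
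$$f^{(i)}(x,y)=\begin{cases}u&\text{if }y=1\text{ and }v\text{ is active in version }i,\\ u-1&\text{otherwise.}\end{cases}$$
The score CDFs are continuous, so Assumption 2.1 holds. For a given version, let $a=\mathbb P[v\text{ is active},\ y^*=1]\in[\alpha+q/2,1]$. A threshold $\tau\ge0$ has coverage $a(1-\tau)_+$.

Call a step *exploratory* if $\tau_t<0$. Its coverage is at least $a$, so its gap is at least $q/2$. On any other step, an inactive input receives the empty set, and nothing is learned about its label.

The next lemma relates small changes in $a$ to regret and safety.

**Lemma 5.1.** *Consider one version under two label distributions, with values $a$ and $a-d$, where $d>0$. Let $\Delta(\tau)$ and $\Delta'(\tau)$ be the respective gaps. Then $\Delta(\tau)+\Delta'(\tau)\ge\alpha d$ for all $\tau$. If $\Delta(\tau)\le\alpha d$, then $\tau$ undercovers under the second distribution.*

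*Proof.* If $\tau<0$, then $\Delta(\tau)\ge q/2\ge d>\alpha d$, and both claims hold. If $\tau\ge0$, the second coverage is $1-d/a\le1-d$ times the first. It is therefore at most
$$(1-d)(\alpha+\Delta(\tau))=\alpha-\alpha d+(1-d)\Delta(\tau),$$
which gives both claims. ∎

**Testing inequalities.** For $0\le\eta\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-\eta)\big)=-\tfrac12\log(1-4\eta^2)\le3\eta^2.\tag{5}$$
If an event $F$ has $P(F)\ge1/2$ and $P'(F)\le\delta$, then data processing gives
$$\mathrm{KL}(P\|P')\ge\tfrac12\log\tfrac1\delta-\log2=\tfrac12\log\tfrac1{4\delta}.\tag{6}$$

### 5.2 Results

**Limited archive.** In the first construction, each version activates one new rare type, on which its accuracy is unknown. Old inputs of this type can be recognized, but their labels were missed. New inputs of this type have labels, but they cannot be distinguished from those of a decoy type.

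**Theorem 5.2.** *For a $\delta$-safe learner with $0<\delta\le1/12$, let $\ell=\log(1/(4\delta))$. For an arbitrary learner, let $\ell=1$. Put $\kappa=k+1$, and suppose $\kappa^2\ell\le T$. For every integer $1\le M\le(\kappa^3T/\ell)^{1/5}$, some instance with two labels and $M$ versions has*
$$R_T\ge2^{-11}\alpha q\sqrt{\ell MT/\kappa}.$$

*Proof.* Besides the base type, take $M$ *topics*, each of probability $\mu=q/(4M)$, and $4\kappa$ *decoys*, each of probability $\nu=q/(16\kappa)$. The label is $1$ with probability $1/2$ on a decoy, and with probability $\theta_i$ on topic $i$. Draw decoys $g_1,\dots,g_M$ independently and uniformly. Version $i$ activates the base type, topic $i$, and decoy $g_i$. Set
$$\rho=\sqrt{\ell MT/\kappa},\qquad \gamma=\tfrac14\sqrt{\ell M^3/(\kappa T)},\qquad \epsilon=\alpha\gamma\mu .$$
The hypotheses imply $M\le T$ and
$$\gamma\le\tfrac14,\qquad \gamma^2\rho/M\le\ell/16,\qquad \epsilon hM\ge\alpha q\rho/32.\tag{7}$$

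For a safe learner, set every $\theta_i=1/2$. For an arbitrary learner, draw the $\theta_i$ independently and uniformly from $\{1/2,1/2-\gamma\}$. Let $R$ be the regret averaged over these random instances, and suppose for contradiction that $R\le2^{-11}\alpha q\rho$.

*Choosing an epoch.* Let $Z_i$ be the total gap in epoch $i$. Let $X_i$ count the exploratory steps before epoch $i$ whose input has topic $i$. Both $\sum_i\mathbb EZ_i$ and $\frac q2\sum_i\mathbb EX_i$ are at most $R$. Fix $i$ with $\mathbb E[Z_i+\frac q2X_i]\le2R/M$.

Let $P$ and $P'$ be the laws obtained by setting $\theta_i=1/2$ and $\theta_i=1/2-\gamma$, respectively. The former value has prior probability at least $1/2$, so (7) gives
$$\mathbb E_PZ_i\le\epsilon h/16,\qquad \mathbb E_PX_i\le\rho/(256M).\tag{8}$$
Let $E$ be the event that no version archived at the start of epoch $i$ activates $g_i$. The archive and $g_1,\dots,g_{i-1}$ are jointly independent of $g_i$, so $P(E)\ge1-k/(4\kappa)\ge3/4$.

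*Bounding the information.* Consider a record containing:

- the learner's random seed, all of $g_1,\dots,g_M$, and all $\theta_r$ with $r\ne i$;
- every input before epoch $i$, together with its label unless it has topic $i$ and its step was not exploratory;
- on $E$ only, the triple $(\bar v_t,u_t,y_t^*)$ for each step of epoch $i$, where $\bar v_t$ is the type with topic $i$ and decoy $g_i$ merged.

The first two items determine the interaction before epoch $i$, since every omitted label belongs to a step with an empty prediction set. In particular, they determine $E$. On $E$, both merged types are active in version $i$ and inactive in every older version still available. So on $E$, the record also determines every threshold in epoch $i$.

Apply the chain rule and (5) to the two laws of this record. Before epoch $i$, only the $X_i$ recorded labels of topic $i$ contribute. During epoch $i$, the merged type has probability $\mu+\nu$, and its label probability changes by $\gamma\mu/(\mu+\nu)$. Using $h\mu^2/\nu\le\kappa T/M^3$, (7) and (8), the divergence satisfies
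$$\mathrm{KL}\le3\gamma^2\Big(\mathbb E_PX_i+\frac{h\mu^2}\nu\Big)\le\frac{3\ell}{4096}+\frac{3\ell}{16}<\frac\ell4.\tag{9}$$

*Testing.* The score CDF in epoch $i$ depends on the instance only through $\theta_i$. Let $\Delta$ be its gap function when $\theta_i=1/2$, and define
$$F=E\cap\Big\{\sum_{t\text{ in epoch }i}\Delta(\tau_t)\le\epsilon h/2\Big\}.$$
This event is determined by the record. By (8) and Markov's inequality, $P(F)\ge3/4-1/8=5/8$.

For a safe learner, Lemma 5.1 with $d=\gamma\mu$ shows that $F$ implies undercoverage under $P'$. Hence $P'(F)\le\delta$, and (6) contradicts (9).

For an arbitrary learner, the same lemma shows that $F$ implies $Z_i\ge\epsilon h/2$ under $P'$. As in (8), $\mathbb E_{P'}Z_i\le\epsilon h/16$, so $P'(F)\le1/8$. Pinsker's inequality gives $\mathrm{KL}\ge2(5/8-1/8)^2=1/2$, again contradicting (9). ∎

**Unlimited archive.** In the second construction, topics stay active once introduced. A topic that has been active for $r$ epochs is estimated with variance proportional to $1/r$, and these variances form a harmonic sum.

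**Theorem 5.3.** *Let $0<\delta\le1/12$, and suppose $\ell=\log(1/(4\delta))\le\sqrt T/16$. For every $\delta$-safe learner, with any archive size, some instance with two labels has*
$$R_T\ge2^{-9}\alpha q\sqrt{\ell T\log T}.$$

*Proof.* Take $M=2\lceil T^{1/4}\rceil$ topics, each of probability $\mu=q/(2M)$, and no decoys. The hypotheses force $T\ge256$, so $M\le T$. Version $i$ activates the base type and topics $1,\dots,i$. Under $P$, every topic has a fair label. Let $H=\sum_{r\le M}1/r\ge\frac14\log T$, and set
$$\rho=\sqrt{\ell TH},\qquad \gamma=\tfrac M4\sqrt{\ell/(TH)},\qquad \epsilon=\alpha\gamma\mu H/2 .$$
These values also satisfy (7). Suppose for contradiction that the regret $R$ under $P$ is at most $\alpha q\rho/256$.

Let $Z_i$ be the total gap in epoch $i$, let $X_r$ count all exploratory steps with topic $r$, and put $Y_i=\sum_{r\le i}X_r/(i-r+1)^2$. Since $\sum_iY_i\le2\sum_rX_r$, we have $\sum_i\mathbb E_P[Z_i+\frac q4Y_i]\le2R$. Some $i>M/2$ has a summand of at most $4R/M$, and hence
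$$\mathbb E_PZ_i\le\epsilon h/2,\qquad \mathbb E_PY_i\le\rho/(16M).$$

Under $P'$, give each topic $r\le i$ label probability $1/2-\gamma/(i-r+1)$. This lowers $a$ in epoch $i$ by $d\ge\gamma\mu H/2$. Let $F$ be the event that the gaps in epoch $i$, computed under $P$, sum to at most $\epsilon h$. Markov's inequality gives $P(F)\ge1/2$. Lemma 5.1 and safety give $P'(F)\le\delta$.

Record the seed and all inputs through epoch $i$, together with the label whenever the input is active or the step is exploratory. This record determines $F$. Topic $r$ is active for $(i-r+1)h$ of these steps, so its expected number of recorded labels is at most $(i-r+1)h\mu+\mathbb E_PX_r$. By (5) and the chain rule,
$$\mathrm{KL}\le3\gamma^2\big(h\mu H+\mathbb E_PY_i\big)\le\frac{3\ell}{32}+\frac{3\ell}{256}<\frac\ell2,$$
contradicting (6). ∎

**Summary.** We now combine the bounds at the confidence level used by Ge et al.

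**Corollary 5.4.** *Let $T$ be sufficiently large. With constants depending only on $\alpha$, the minimax regret over $(2/T)$-safe learners is, uniformly in $k\ge0$,*
$$\Theta\left(\sqrt T\log T+\Big(\frac{T^3\log^2T}{k+1}\Big)^{1/5}\right).$$
*If $k=0$ and the model changes at most $M-1$ times, with changes announced, it is*
$$\Theta\big(\min\{\sqrt{MT\log T},\ T^{3/5}\log^{2/5}T\}\big).$$

*Proof.* Here $\ell=\log(T/8)$. Theorem 3.1 gives the first upper bound, and Theorem 5.3 gives the lower bound $\sqrt T\log T$. If $\kappa^2\ell\le T$, Theorem 5.2 with the largest allowed $M$ gives the other term. Otherwise that term is $O(\sqrt{T\log T})$ and is dominated by the first.

For the second statement, the lower bound is Theorem 5.2 with $\min\{M,\lfloor(T/\ell)^{1/5}\rfloor\}$ versions. Its update times are fixed, so announcing them does not help.

For the upper bound, either use Algorithm 1 or restart SPS at each change, with confidence radius $\sqrt{\log T/s}$ after $s$ examples. Massart's (1990) inequality says that an empirical CDF of $s$ samples has uniform error above $\eta$ with probability at most $2e^{-2s\eta^2}$. Thus all the bands are valid with probability $1-2/T$. As in Ge et al., the thresholds are then safe, with gap at most $2\sqrt{\log T/s}$ after $s$ examples of the current version. These gaps sum to $O(\sqrt{MT\log T})$. ∎

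## 6 Conclusion

Model updates make semi-bandit calibration provably harder than full-feedback calibration. The difference is a factor of order at least $\sqrt{\log T}$ when old models are kept, and it is polynomial in $T$ when they are retired. We have determined the optimal regret for every archive size.

Our bounds concern sets obtained by thresholding the current model, and we have not optimized their dependence on $\alpha$. The upper bound assumes a known horizon and updates that do not depend on the calibration data. Models fine-tuned on the same feedback are not covered by it.

## Impact Statement

This work is theoretical and reports no experiments. It suggests that continued access to a sample of retired models can help their users maintain reliable coverage.

## A Raw Inputs and Additional Queries

**Proposition A.1.** *Corollary 5.4 remains true if the learner may also read the inputs and evaluate the current or archived models at $Q$ points of its choice, for any finite budget $Q$.*

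*Proof.* Take an instance from Section 5, and let $\sigma(v)\in\{0,1\}^M$ indicate the versions in which type $v$ is active. Fix an integer $U\ge T^2(T+Q)$ and keys $\beta_1,\dots,\beta_U\in\{0,1\}^M$. Replace the input $(v,u)$ by
$$(\iota,\ \sigma(v)\oplus\beta_\iota,\ u),$$
where the index $\iota$ is independent and uniform on $\{1,\dots,U\}$. Version $i$ uses bit $i$ of $\beta_\iota$ to decode whether the input is active, and scores it as before. For every choice of keys, this is an instance with the same score CDFs.

Now draw the keys uniformly. A learner from Section 2 can simulate the stronger learner as follows. For each new input, it draws the index and the encoded string uniformly, and reads $u$ from the scores. To answer a query to an available version at the index of an input already received, it recovers the needed key bit from that input's score under that version. At any other index, it draws the needed key bit uniformly and remembers it.

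An unused key makes the encoded string uniform and independent of the example and the past. The simulation is therefore exact until a new input's index equals one previously seen or queried. This has probability at most $T(T+Q)/U\le1/T$.

A $(2/T)$-safe learner with worst-case regret $R$ thus yields a learner from Section 2 that is $(3/T)$-safe and has regret at most $R+1$ on the instances of Section 5. The proofs of Theorems 5.2 and 5.3 use only those instances. Applying them with $\delta=3/T$ proves the claim. ∎
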